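\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\hj}{{\hat\jmath}}

\title{Not knowing the number of corrupt labels costs\\
$\sqrt{(k+d)\log\min\{k,d\}}$ mistakes.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labels can be wrong.
An online learner that is told that at most $k$ labels are corrupt can attain
an exactly characterized optimal expected number of mistakes.
Yet $k$ is seldom available, and Filmus, Hanneke, Mehalel, and Moran asked how
many more mistakes a learner must make without it.
This note answers their question.
Over classes of Littlestone dimension at most $d$, the worst-case price is
$\Theta(\sqrt{(k+d)\log\min\{k,d\}})$ whenever $k$ and $d$ exceed an absolute constant.
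In particular, every class of dimension $d$ has a single learner whose regret is
within a factor $1+O(\sqrt{(\log d)/d})$ of optimal for all $k$ at once, and this
rate cannot be improved.
The same arguments show that not knowing the number of rounds $T$ costs
$\Theta(\sqrt{T\log\min\{T,d\}})$.
\end{abstract}

\section{Motivation}

Online classification is one of the basic models of learning.
A nonempty class $\cH$ of $\pm1$-valued functions is known in advance.
In each round the learner sees an instance, chooses a probability of predicting
$+1$, and then sees the label.
Its \emph{loss} is the probability that the prediction was wrong, so its total
loss on a finite sequence $S$ of labeled instances is its expected number of mistakes.

When some function in $\cH$ labels $S$ correctly, the loss is governed by the
\emph{Littlestone dimension} $d$~\cite{Lit88}, the largest depth of a complete
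binary tree of instances in which $\cH$ realizes every branch.
But labels may be noisy or adversarial.
Let $k(S)$ be the fewest errors that a function in $\cH$ makes on $S$, namely the
fewest corrupt labels that explain it.
Let $M(k)$ be the infimum, over learners, of the worst-case loss on sequences with
$k(S)\le k$.

Learning with corrupt labels was studied first for finitely many
experts~\cite{LW94,CFHW96}, and then for general classes~\cite{AL99,BPS09,ABD21}.
Filmus, Hanneke, Mehalel, and Moran~\cite{FHMM23} characterized $M(k)$ exactly for
every class, and showed that with absolute constants,
\begin{equation}\label{eq:known}
M(k)=k+\Theta\big(\sqrt{kd}+d\big).
\end{equation}

Their optimal learner takes $k$ as input.
For unknown $k$ they gave a learner whose loss exceeds $M(k)$ by
$O(\sqrt{M(k)\log k})$, up to a doubly logarithmic dependence on $M(k)$, and asked
for the optimal excess.
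Two matters were left unresolved.
It was not known whether any logarithm is needed.
And when $\log k$ is much larger than $d$, this excess is larger than all of
$M(k)-k$, so the guarantee retains nothing of the exact optimum.

Similar questions arise when the unknown is the number of rounds.
For two experts, not knowing it increases the optimal regret by a constant
factor~\cite{Cov65,HLPR20}, while for many experts the leading constant is
preserved~\cite{Any26}.

This note determines the price.
For every class of dimension at most $d$, one learner has, for all $k$, loss at most
\[
M(k)+O\Big(\sqrt{(k+d)\log(2+\min\{k,d\})}\Big).
\]
Conversely, once $d$ and $K$ exceed an absolute constant, some class of dimension at
most $d$ forces every learner to exceed $M(k)$ by
$\Omega(\sqrt{(K+d)\log\min\{K,d\}})$ for some $k\le K$.
So the factor $\sqrt{\log k}$ is necessary up to $k=d$, and from there on it stops growing.

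The next section poses and solves a puzzle that covers both unknowns, and
Section~\ref{sec:app} deduces the upper bounds.
Section~\ref{sec:lot}, which contains the main new constructions, proves the matching
lower bounds.
Section~\ref{sec:ext} describes what remains open.
All implied constants are absolute.

\section{Taximeter}\label{sec:taxi}

A taxi company offers a fare plan for every distance $b$.
On rides of at most $b$ miles, the plan overcharges by at most $r(b)$, and on longer
rides it promises nothing.
You see the meter, may join any plan at any point, and may split each upcoming charge
among the plans you have joined.
If the ride ends without warning after $k$ miles, can you be overcharged by barely
more than $r(k)$?

To phrase this for learners, define the \emph{regret} on $S$ to be the loss minus $k(S)$.
Concatenation satisfies $k(SS')\ge k(S)+k(S')$, hence the regret on $SS'$ is at most
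the sum of the regrets on its two parts.
A \emph{meter} is a function $\kappa$ on sequences that is zero on the empty sequence,
grows by 0 or 1 in each round, and satisfies $\kappa(SS')\ge\kappa(S)+\kappa(S')$.
Both $k(S)$ and the length $|S|$ are meters.
Let $r(b)\ge0$ be the infimum, over learners, of the worst-case regret on sequences
with $\kappa(S)\le b$.

\begin{Lemma}\label{lem:sub}
$r(b+b')\le r(b)+r(b')$.
\end{Lemma}
\begin{proof}
Run a near-optimal learner for $b$ until the meter first reads $b$, and then start a
near-optimal learner for $b'$.
If $\kappa(S)\le b+b'$, the second part has meter at most $b'$.
\end{proof}

Let $A_b$ be a learner with regret at most $r(b)+1$ whenever $\kappa(S)\le b$.
Assume that for some integers $d\ge4$ and $1\le d'\le d$, and all $b$,
\begin{equation}\label{eq:assume}
r(b)=O(\sqrt{bd}+d),\qquad\text{and $A_b$ has loss $O(b+d')$ whenever $\kappa(S)\le b$.}
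\end{equation}

The solution combines three known devices.
It runs the tuned algorithm for a geometric grid of bounds, as~\cite{JOR22} do in
robust estimation.
It weighs the copies using a separate learning rate for each~\cite{GSE14}.
And it starts most copies late, with a share of the current weight~\cite{HW98,HS09},
see also~\cite{Any26}.
The late starts let each copy compete with only $O(d^2)$ newcomers, however large $k$ is.

Let $\cB$ consist of $0,1,\ldots,d^2$ and of the numbers obtained from $d^2$ by
iterating $b\mapsto b+\lfloor b/d\rfloor$.
Put
\[
\Lambda(b):=\ln(2+\min\{b,d\}),\qquad
\eta_b:=\min\Big\{\tfrac12,\sqrt{\Lambda(b)/(b+d')}\Big\}.
\]
For $b\le d^2$, start $A_b$ at the outset with weight $w_b=1/((b+1)(b+2))$.
For each larger $b\in\cB$, start $A_b$ on the remaining rounds when the meter first
reads $\lfloor b/d\rfloor$.
Give it $1/(4d^2)$ times the current total weight, adding simultaneous starters one at a time.

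In each round, the \emph{master} averages the probabilities of the started copies in
proportion to $\eta_bw_b$.
It then multiplies each $w_b$ by $1+\eta_b\delta_b$, where $\delta_b\in[-1,1]$ is its
own loss in that round minus that of $A_b$.

\begin{Lemma}\label{lem:track}
If $b\in\cB$ and $\kappa(S)\le b$, then over the rounds since $A_b$ started, the
master's loss exceeds that of $A_b$ by $O(\sqrt{(b+d')\Lambda(b)})$.
\end{Lemma}
\begin{proof}
The loss is affine in the probability, so $\sum_{b'}\eta_{b'}w_{b'}\delta_{b'}=0$, and
the updates preserve the total weight.
Each late start multiplies it by $1+1/(4d^2)$.

The late copies that start no earlier than $A_b$ have indices in
$[\max\{d^2,b-d\},\,d(b+1)]$, an interval whose endpoints have ratio at most $2d$.
Consecutive grid points beyond $d^2$ have ratio at least $1+1/(2d)$.
Hence there are at most $1+4d\ln(2d)\le4d^2$ such copies, and together they multiply
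the total weight by at most $e$.
So $w_b$ grows by a factor of at most $e(b+1)(b+2)$ if $b\le d^2$, and at most $4ed^2$
otherwise.
In both cases the logarithm of this factor is $O(\Lambda(b))$.

Let $D=\sum\delta_b$ be the excess, and $\ell$ the loss of $A_b$.
Since $A_b$ sees a suffix of $S$, whose meter is at most $b$, we have $\ell=O(b+d')$.
In each round $\delta_b^2$ is at most the sum of the two losses, so
$\sum\delta_b^2\le D+2\ell$.
Using $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
\[
\eta_bD-\eta_b^2(D+2\ell)\le O(\Lambda(b)).
\]
Hence $D\le O(\Lambda(b)/\eta_b+\eta_b\ell)$, and the lemma follows as
$\Lambda(b)=O(b+d')$.
\end{proof}

\begin{Lemma}\label{lem:taxi}
For an absolute constant $C$, on every sequence with $\kappa(S)=k$, the master's regret
is at most $r(k)+C\sqrt{(k+d')\Lambda(k)}$.
\end{Lemma}
\begin{proof}
For $k\le d^2$, apply Lemma~\ref{lem:track} with $b=k$.
For $k>d^2$ we use induction.
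Let $b$ be the smallest grid point that is at least $k$, and $k_0:=\lfloor b/d\rfloor$.
Then $b-k\le k/d$ and $k_0\le5k/(4d)\le k/3$.

Split $S$ where the meter first reads $k_0$, which is where $A_b$ starts.
Apply the induction hypothesis to the first part, and Lemmas~\ref{lem:track}
and~\ref{lem:sub} to the second.
The regret is at most
\[
r(k_0)+C\sqrt{(k_0+d')\Lambda(k_0)}+r(k)+r(b-k)+O\big(\sqrt{k\Lambda(k)}\big).
\]
By~\eqref{eq:assume} and $d\le\sqrt k$, both $r(k_0)$ and $r(b-k)$ are $O(\sqrt k)$.
Also $k_0+d'\le k/3+k/4$, so the second term is at most $0.8\,C\sqrt{k\Lambda(k)}$.
A large enough $C$ completes the induction.
\end{proof}

\section{Classification applications}\label{sec:app}

First let the meter count corrupt labels.

\begin{Theorem}\label{thm:upper}
Every class of Littlestone dimension at most $d$ has a learner whose loss on every
sequence $S$, with $k=k(S)$, is at most
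\[
M(k)+O\Big(\sqrt{(k+d)\log(2+\min\{k,d\})}\Big).
\]
\end{Theorem}
\begin{proof}
For $d=0$ the class is a single function, and following it has loss $k\le M(k)$.
Otherwise we may assume $d\ge4$.
Take $\kappa(S)=k(S)$ and $d'=d$.
We claim that $r(b)\le M(b)-b$.

Suppose a learner has loss at most $M'$ whenever $k(S)\le b$.
Take such an $S$, and a function $h\in\cH$ with $k(S)$ errors on it.
Append copies of any instance, with fair random labels, until $h$ has made $b$ errors in all.
In expectation this takes $2(b-k(S))$ rounds, each costing the learner $1/2$.
Hence its loss on $S$ is at most $M'-b+k(S)$, proving the claim.

Now~\eqref{eq:known} gives~\eqref{eq:assume}, and Lemma~\ref{lem:taxi} gives the theorem.
\end{proof}

If the dimension is exactly $d\ge2$, then by~\eqref{eq:known} the optimal regret
$M(k)-k$ has order $\sqrt{d(k+d)}$.
Hence for all $k$ at once, the master's regret is at most
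\begin{equation}\label{eq:ratio}
\Big(1+O\big(\sqrt{(\log d)/d}\,\big)\Big)\cdot\big(M(k)-k\big).
\end{equation}

Next let the meter count rounds.
Let $R(T)$ be the optimal worst-case regret on sequences of length at most $T$.
For classes of dimension at most $d$, $R(T)=O(\sqrt{dT})$~\cite{ABD21}.

\begin{Theorem}\label{thm:horizon}
Every class of Littlestone dimension at most $d$ has a learner whose regret after
every number of rounds $T\ge1$ is at most $R(T)+O(\sqrt{T\log(2+\min\{T,d\})})$.
\end{Theorem}
\begin{proof}
We may assume $d\ge4$.
Apply Lemma~\ref{lem:taxi} with $\kappa(S)=|S|$ and $d'=1$.
\end{proof}

\section{Lotteries}\label{sec:lot}

We now show that both theorems are tight.
The adversary will run $J$ independent lotteries on the same labels, and stop when one
of them pays $\sqrt{\log J}$ standard deviations.
The difficulty is to build a class in which each lottery can be cashed at only one
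corruption level.
A learner who knows the level then faces one lottery, while one who does not faces all $J$.
We give two such classes, one for many corruptions and one for few.
Throughout, $J$ is at least a sufficiently large absolute constant.

A \emph{coin strategy} chooses each instance based on the past, possibly at random,
and labels it with a fresh fair coin.
It halts at a bounded stopping time $\tau$, producing a sequence $S_\tau$.
Against it, every learner has expected loss $\E\tau/2$.
The following converse goes back to Cover~\cite{Cov65}, see~\cite{FRS15,FHMM23} for
closely related forms.

\begin{Lemma}\label{lem:cover}
Let $B$ map sequences to $\mathbb R\cup\{\infty\}$ and never decrease when an example
is inserted.
If $\E B(S_\tau)\ge\E\tau/2$ for every coin strategy, then some learner has loss at
most $B(S)$ on every $S$.
\end{Lemma}
\begin{proof}
Let $\Phi(S):=\sup\E[\tau/2-B(SS_\tau)]$, over all coin strategies.
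Then $\Phi(\emptyset)\le0$ and $\Phi(S)\ge-B(S)$, and $\Phi$ does not increase when $S$
is extended.
Once $\Phi(S)=-\infty$ we have $B(S)=\infty$, and nothing more is required.

Otherwise, given an instance $x$, the two drops $\Phi(S)-\Phi(S(x,\pm1))$ are nonnegative.
They sum to at least 1, since a strategy may begin with $x$.
So the learner can choose its probability to make its loss at most the drop, for either label.
Its total loss on $S$ is then at most $\Phi(\emptyset)-\Phi(S)\le B(S)$.
\end{proof}

\subsection*{Many corruptions}

Let $n:=J^{10}$, and for $j\in[J]$ let $a_j:=(2J-j)^2J^6$ and $a'_j:=n-a_j$.
Note that $J^8\le a_j<4J^8$ and $a'_j\ge n/2$.
The class $\cH_1$ consists of the triples $(j,i,g)$, with a \emph{component} $j\in[J]$,
a \emph{key} $i\in\{\pm1\}^{a_j}$, and $g\in\{\pm1\}^{a'_j}$.
There are two types of instances.
\begin{itemize}
\item A type-1 instance lists for every $j$ a coordinate $u_j\in[a_j]$ and a sign
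$\sigma_j$.
The function $(j,i,g)$ answers $\sigma_j\,i(u_j)$.
\item A type-2 instance lists for every $j$ a key $c_j$, a coordinate $v_j\in[a'_j]$,
and a sign $\sigma_j$.
If $i=c_j$, the instance \emph{addresses} $(j,i)$, and the function answers
$\sigma_j\,g(v_j)$.
Otherwise it answers $+1$.
\end{itemize}
The dimension of $\cH_1$ is at most $\log_2|\cH_1|\le2J^{10}$.

The \emph{score} of $h$ on a sequence of pairs $(x_t,y_t)$ is $\sum_ty_th(x_t)$.
The best score is $s(S)=|S|-2k(S)$.
To score well, a strategy must spend its type-2 rounds on a single key, hence must play
its type-1 rounds first.
At any given cost per round, the number of those rounds then singles out one component,
before the type-2 luck is revealed.
The next lemma makes this precise.

\begin{Lemma}\label{lem:many-up}
For an absolute constant $C$, every integer $L\ge1$, and every coin strategy for $\cH_1$,
\[
\E s(S_\tau)\le W_L+\theta_L\,\E\tau,\qquad\text{where}\quad
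W_L:=\frac{nL}2+C\sqrt nL,\quad \theta_L:=\frac1{2L}+\frac C{\sqrt nL}.
\]\end{Lemma}
\begin{proof}
For $\lambda>0$, let $\psi_\lambda(z)$ be $\lambda/2+z^2/(2\lambda)$ if $|z|\le\lambda$,
and $|z|$ otherwise.
Then $\psi_\lambda(z)\ge|z|$, and $\psi'_\lambda$ is bounded by 1 and $(1/\lambda)$-Lipschitz.
Suppose that $q$ sums $z_1,\ldots,z_q$ start at zero and receive $t$ fair $\pm1$ steps in all.
Expanding $\psi_\lambda$ at each step,
\[
\textstyle\sum_u|z_u|\le q\lambda/2+t/(2\lambda)+Z^\lambda,
\]
where $Z^\lambda$ is a martingale that moves by at most 1 with each step.

Let $\epsilon:=1/(4J)$, and let $\lambda$ range over $(1-\epsilon)L$, $L$, and $(1+\epsilon)L$.
Let $I(q)$ be the open interval with endpoints $(1\pm\epsilon)\sqrt qL$, and put
$\Gamma:=J^6L/32$.
For $q\ge J^8$ we have $\epsilon^2qL/2\ge\Gamma$, so substituting the three values gives
\begin{equation}\label{eq:sums}
\sum_u|z_u|-\frac t{2L}-\frac{qL}2\le
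\begin{cases}
Z^L&\text{always},\\
\max_\lambda Z^\lambda-\Gamma&\text{if }\sqrt t\notin I(q).
\end{cases}
\end{equation}
The intervals $I(a_j)$ are disjoint, since the $\sqrt{a_j}$ are $J^3$ apart and
$\epsilon\sqrt{a_j}<J^3/2$.

\emph{The martingales.}
For each $j$, keep one sum for each $u\in[a_j]$, adding up $\sigma_jy$ over the type-1
rounds with $u_j=u$.
Let $U^{j,\lambda}$ be their martingale.
For each $(j,i)$, similarly keep $a'_j$ sums over the rounds that address it.
Let $V^{j,i,\lambda}$ be their martingale, plus the sum of the labels of the other
type-2 rounds.

Let $D$ be the sum of all type-2 labels.
Then $V^{j,i,\lambda}-D$ moves only in rounds that address $(j,i)$, and by at most 2.
Each type-2 round addresses one key of component $j$.
Hence at any bounded stopping time,
\begin{equation}\label{eq:keys}
\E\max_i(V^{j,i,\lambda})^2\le2\E D^2+2\sum_i\E(V^{j,i,\lambda}-D)^2
\le10\,\E[\text{number of type-2 rounds}].
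\end{equation}

Let $w:=J^6L^2$, and let $\rho$ be the earlier of $\tau$ and the $w$-th type-2 round.
Let $t_1$ be the number of type-1 rounds up to $\rho$.
Let $\hj$ be the component with $\sqrt{t_1}\in I(a_\hj)$, or 1 if there is none.
Let $i_j$ be a key of component $j$ that is addressed most often up to $\rho$.
Let $P^j$ be the score of $i_j$ on the type-1 rounds after $\rho$, plus
$V^{j,i_j,L}_\tau-V^{j,i_j,L}_\rho$.
Since $\hj$ and all $i_j$ are known at time $\rho$, we have $\E P^\hj=0$ and
$\E(P^j)^2\le\E\tau$.

Let $\rho'$ be the earlier of $\rho$ and the $9J^8L^2$-th type-1 round.
With maxima over all $j,i,\lambda$ and $t\in\{\rho,\tau\}$, define
\[
\Xi:=\max|U^{j,\lambda}_t|+\max|V^{j,i,\lambda}_t|+\max|P^j|,\qquad
\Xi_0:=\max|U^{j,L}_{\rho'}|+\max|V^{j,i,L}_\rho|.
\]
Summing second moments over $j$, $\lambda$, and $t$, and using~\eqref{eq:keys},
\[
\E\,\Xi^2=O(J\,\E\tau),\qquad \E\,\Xi_0^2=O(J^9L^2).
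\]

\emph{Four cases.}
Let $(j,i,g)$ attain the best score, and put $Y:=s(S_\tau)-\tau/(2L)-nL/2$.
We apply~\eqref{eq:sums} to the type-1 sums of $j$ and to the type-2 sums of $(j,i)$.
\begin{enumerate}
\item There are fewer than $w$ type-2 rounds.
As $\sqrt w$ lies below $I(a'_j)$, the second line of~\eqref{eq:sums} applies to the
type-2 sums, and $Y\le\Xi-\Gamma$.
\item There are at least $w$, and $i\ne i_j$.
Then at least $w/2$ of them do not address $(j,i)$, and these are not counted
in~\eqref{eq:sums}.
So $Y\le\Xi-w/(4L)\le\Xi-\Gamma$.
\item There are at least $w$, $i=i_j$, and $\sqrt{t_1}\notin I(a_j)$.
Use the type-1 sums at time $\rho$ and the type-2 sums at time $\tau$.
Then $Y\le\max_\lambda U^{j,\lambda}_\rho-\Gamma+V^{j,i,L}_\rho+P^j\le\Xi-\Gamma$.
\item There are at least $w$, $i=i_j$, and $\sqrt{t_1}\in I(a_j)$.
Then $j=\hj$ and $\rho'=\rho$, and the same decomposition gives $Y\le\Xi_0+P^\hj$.
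\end{enumerate}
Since $|P^\hj|\le\Xi$, in all cases
$Y\le\Xi_0+P^\hj+(2\Xi-\Gamma)_+\le\Xi_0+P^\hj+\Xi^2/\Gamma$.
Taking expectations and recalling that $\sqrt n=J^5$, we get
$\E Y\le O(\sqrt nL+\E\tau/(\sqrt nL))$.
\end{proof}

The lemma concerns a fixed $L$.
An adversary who need not announce the corruption level can choose $L$ after seeing
which component was lucky.

\begin{Lemma}\label{lem:many}
Let $K\ge8J^{16}$.
For every learner for $\cH_1$, there is a sequence $S$ of length at most $K$ on which
its loss is at least $M(k(S))+\Omega(\sqrt{K\log J})$.
There is also one on which its regret is at least $R(|S|)+\Omega(\sqrt{K\log J})$.
\end{Lemma}
\begin{proof}
Draw the signs $\sigma_j$ independently and uniformly in every round.
The products $\sigma_jy$ are then independent fair signs, across both components and rounds.

To \emph{sweep} $q$ coordinates to height $L$, a component queries them one after
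another, each until its sum of $\sigma_jy$ reaches $\pm L$.
After that it repeats the first coordinate.
The duration $D$ of the sweep is a sum of $q$ independent random-walk exit times.
Each has mean $L^2$, variance $\frac23L^2(L^2-1)$, and third moment $O(L^6)$.

Suppose the sweep is allotted $t\ge qL^2$ rounds, and take the vector of signs of the
sums $z_u$ at time $\min\{D,t\}$.
At that time its score $\sum|z_u|$ is at most $qL$.
It is also at least $\sum z_u^2/L$, whose mean is $\E\min\{D,t\}/L\ge qL-\sqrt qL$.
The remaining rounds add a martingale with second moment at most $t$.
Hence
\begin{equation}\label{eq:sweep}
\E\,(qL-\text{its score after $t$ rounds})_+\le\sqrt qL+\sqrt t\le2\sqrt t.
\end{equation}

Put $Q:=\lfloor\sqrt{K/2}/J^4\rfloor\ge2J^4$, $t_1:=J^6Q^2$, and
$L_j:=\lfloor Q/(2J-j)\rfloor\ge J^3$.
Then for all $j$,
\[
a_jL_j^2\le t_1\le a_jL_j^2+3a_jL_j,\qquad
\sqrt nL_j=\Theta(\sqrt K),\qquad a_j=O(\sqrt K).
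\]

The strategy first plays $t_1$ type-1 rounds.
In them, component $j$ sweeps its $a_j$ coordinates to height $L_j$, yielding a sign
vector $c_j$.
The strategy then plays type-2 rounds that address these keys, and component $j$ sweeps
its $a'_j$ coordinates to height $L_j$.
Component $j$ \emph{wins} if this second sweep ends within
\[
a'_jL_j^2-\tfrac14L_j^2\sqrt{n\ln J}
\]
rounds.
Stop as soon as a component wins, and call it $\hj$, breaking ties by index.
If none has won after $a'_JL_J^2$ type-2 rounds, which is past all deadlines, stop and
set $\hj=J$.
In either case $\tau\le2J^8Q^2\le K$.

The duration of the second sweep has standard deviation at least $L_j^2\sqrt n/2$, so
winning requires at most $\frac12\sqrt{\ln J}$ standard deviations.
By the Berry--Esseen theorem, whose error here is $O(J^{-5})$, each sweep, if continued,
would meet its deadline with probability at least $J^{-1/2}$.
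By independence, some component wins with probability at least $1/2$.

Write $L=L_\hj$.
The index $\hj$ is independent of the type-1 rounds.
Apply~\eqref{eq:sweep} to its first sweep, and to the second sweep of component $J$.
This gives $s(S_\tau)\ge nL-\xi$, where $\xi\ge0$ and $\E\xi=O(\sqrt K)$.
Moreover,
\[
\tau\le nL^2+3a_\hj L-\tfrac14L^2\sqrt{n\ln J}\cdot\mathbf 1_{\rm win}.
\]
Therefore
\begin{equation}\label{eq:gain}
Y:=s(S_\tau)-W_L-\theta_L\tau\ \ge\
\tfrac18L\sqrt{n\ln J}\cdot\mathbf 1_{\rm win}-\xi-O(\sqrt K).
\end{equation}

For each fixed $L\in\{L_1,\ldots,L_J\}$ we have $\theta_L\le1/2$.
By Lemma~\ref{lem:many-up} and $s(S)=|S|-2k(S)$, Lemma~\ref{lem:cover} applies to both
$B(S)=(k(S)+W_L/2)/(1-\theta_L)$ and $B(S)=k(S)+(W_L+\theta_L|S|)/2$.
So for all $k$ and $T$,
\[
M(k)\le\frac{k+W_L/2}{1-\theta_L},\qquad R(T)\le\frac{W_L+\theta_LT}2.
\]
These are numerical inequalities, hence we may use them with the random $L=L_\hj$.
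They give
\[
\frac\tau2-M(k(S_\tau))\ge\frac Y{2(1-\theta_L)},\qquad
\frac\tau2-k(S_\tau)-R(\tau)\ge\frac Y2.
\]
By~\eqref{eq:gain}, both right-hand sides have expectation $\Omega(\sqrt{K\log J})$,
and the learner's expected loss is $\E\tau/2$.
\end{proof}

\subsection*{Few corruptions}

When $k$ is much smaller than $d$, the lotteries must pay on the scale $\sqrt d$, while
their corruption levels differ by just a few labels.
We achieve this by letting each corrupt label multiply the number of lottery tickets.

Let $G_q$ be the number of fair tosses needed to obtain $q$ heads.
It has mean $2q$ and variance $2q$, and for $0\le\lambda\le1/2$,
\begin{equation}\label{eq:mgf}
\ln\E e^{\lambda(G_q-2q)}=q\lambda^2+O(q\lambda^3).
\end{equation}
By Cram\'er's moderate-deviation theorem~\cite[XVI.7]{Fel71}, for large $q$ and
$0\le x\le q^{1/8}$,
\begin{equation}\label{eq:cramer}
\Pr(G_q\ge2q+2x\sqrt q)=\Omega\big(e^{-x^2}/(1+x)\big).
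\end{equation}

\begin{Lemma}\label{lem:max}
Let $q$ be large, $2\le N\le\exp(q^{1/4})$, and $u:=2q+2\sqrt{q\ln N}$.
The maximum $X$ of at most $N$ copies of $G_q$, however dependent, satisfies
$\E(X-u)_+^2=O(q)$.
The maximum of $N$ independent copies also satisfies $\E(u-X)_+=O(\sqrt q)$.
\end{Lemma}
\begin{proof}
Let $x:=\sqrt{\ln N}$ and $\lambda:=x/\sqrt q$.
By~\eqref{eq:mgf} and the union bound, $\Pr(X>u+z)=O(e^{-\lambda z})$ for $z\ge0$, which
gives the first claim.

For $1\le z\le x$, let $p$ be the probability that one copy is at least $u-2z\sqrt q$.
By~\eqref{eq:cramer}, $Np=\Omega(e^{xz}/(1+x))=\Omega(e^{x(z-1)})$.
For independent copies, $\Pr(X<u-2z\sqrt q)\le e^{-Np}=O(e^{-x(z-1)})$.
Integrate over $z$, and bound the remaining range by $\E(2q-X)_+\le\sqrt{2q}$.
\end{proof}

Let $m\ge J^{120}$ be an integer, and let $N(t)$ be the size of a Hamming ball of radius
$t$ in $\{\pm1\}^m$.
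Put $\Delta:=J\sqrt m$, and for $j\in[J]$,
\begin{gather*}
k_j:=jJ^5,\qquad N_j:=N(k_j),\qquad
m_j:=\big\lceil2m+j\Delta/2-\sqrt{m\ln N_j}\,\big\rceil,\\
\mu_j:=3m+2\sqrt{m\ln N_j}+2m_j.
\end{gather*}
Then $k_j\le m^{1/20}$ and $0.9J^5\ln m\le\ln N_j\le2J^6\ln m$.
Also $m\le m_j\le3m$ and $0\le\mu_j-7m-j\Delta\le2$.

The class $\cH_2$ again has two types of instances.
A type-1 instance is a coordinate $u\in[m]$.
A type-2 instance consists of a serial number, which makes unlimited fresh copies
available, and one query for each $j\in[J]$.
That query is either a \emph{plain query}, which is a sign, or a \emph{ticket query},
which is a ball of radius $k_j$ together with a $\pm1$-valued function $\phi$ on the ball.

A member of $\cH_2$ is a tuple $(j,i,E,E')$.
Here $j\in[J]$ is its component and $i\in\{\pm1\}^m$ its key, while $E$ and $E'$ are sets
of type-2 instances with $|E|\le m$ and $|E'|\le m_j$.
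On coordinate $u$ it answers $i(u)$.
On a type-2 instance it reads only query $j$.
\begin{itemize}
\item On a plain query it answers the given sign, flipped if the instance is in $E'$.
\item On a ticket query whose ball contains $i$ it answers $\phi(i)$, flipped if the
instance is in $E$.
\item On any other ticket query it answers $+1$.
\end{itemize}
A \emph{miss} is a round in which the unflipped answer differs from the label.

\begin{Lemma}\label{lem:few-up}
For $\cH_2$ and every $j\in[J]$, $2M(k_j)\le\mu_j+O(\sqrt m)$.
\end{Lemma}
\begin{proof}
Put $k=k_j$.
Apply Lemma~\ref{lem:cover} with $B$ constant where $k(S)\le k$, and infinite elsewhere.
It then suffices to show that $\E\tau\le\mu_j+O(\sqrt m)$ for every coin strategy that
always ends with $k(S_\tau)\le k$.
Call a function with at most $k$ errors on $S_\tau$ a \emph{witness}.

\emph{Repetitions.}
Call a round \emph{fresh} if its instance has not appeared before.
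In any other round, with probability $1/2$ the label differs from that of the previous
appearance.
There are at most $2k$ such changes, as each involves an error of the witness, and each
error is involved in at most two.
So in expectation at most $4k$ rounds are not fresh.

\emph{Surviving keys.}
For each component $l$, let $\rho_l$ be the earlier of $\tau$ and the $(k+1)$-st round in
which query $l$ is a ticket query and the label is $-1$.
In expectation, component $l$ gets at most $2(k+1)$ ticket queries up to $\rho_l$.
Let $f_l$ be the number of coordinates not queried up to $\rho_l$.

Let $C_l$ be the set of keys that lie in one of the balls of these $k+1$ rounds, and that
err on at most $k$ type-1 rounds up to $\rho_l$.
If there are fewer than $k+1$ such rounds, let $C_l$ be empty.
When $\rho_l<\tau$, every witness of component $l$ has its key in $C_l$.

Always $|C_l|\le(k+1)N_l$.
We can do better when $l>j$ and $f_l\le m^{2/3}$.
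Fix one ball, and classify its keys in $C_l$ by the number $t$ of unqueried coordinates
on which they differ from its center.
Those with $t\le k_l-k$ number at most $N(k)(f_l+1)^{k_l-k}$, as on the queried
coordinates they are within distance $k$ of the first labels.
For each larger $t$ there are at most $N(k_l-t)(f_l+1)^t$.
Now $N(t-1)\le(2k_l/m)N(t)$ for $1\le t\le k_l$, and $2k_l(f_l+1)/m\le m^{-1/4}$.
Since $k_l-k\ge J^5$,
\[
|C_l|\le(k+1)\sum_{t=k_l-k}^{k_l}N(k_l-t)(f_l+1)^t
\le(k+1)^2N_l\,m^{-J^5/4}\le N_l\,m^{-J^5/5}.
\]
Let $n_l$ be this last bound when it applies, and $(k+1)N_l$ otherwise.

\emph{Counting rounds.}
So that the waiting times below are defined, continue after $\tau$ with infinitely many
type-1 rounds, fresh ticket queries, and fresh plain queries, all with fair labels.

Let $X_l$ be the maximum, over $i\in C_l$, of the number of fresh ticket queries to
component $l$ after $\rho_l$ until $i$ misses $m+k+1$ of them.
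An empty maximum is 0.
Given the past at $\rho_l$, this is a maximum of at most $n_l$ copies of $G_{m+k+1}$.
Let $X'_l$ be the number of fresh plain queries to component $l$ until $m_l+k+1$ are missed.
It is a copy of $G_{m_l+k+1}$.
By~\eqref{eq:mgf} with $\lambda=1/2$, the expected number of type-1 rounds after $\rho_l$
until every key in $C_l$ errs $k+1$ more times is $O(k+\ln n_l)=O(J^6\ln m)$.

A witness of component $l$ misses at most $m+k$ fresh ticket queries, and at most
$m_l+k$ fresh plain ones.
Hence for the component $l$ of any witness,
\[
\tau\le m-f_l+X_l+X'_l+\zeta.
\]
Here $\zeta\ge0$ adds up the rounds that are not fresh and, over all components, the early
ticket queries and the late type-1 rounds just bounded.
So $\E\zeta=O(J^7\ln m)=O(\sqrt m)$.

By Lemma~\ref{lem:max} and the variance of $X'_l$, there are $\xi_l\ge0$ with
$\E\xi_l^2=O(m)$ such that
\[
m-f_l+X_l+X'_l\le\nu_l+\xi_l,\qquad\text{where}\quad
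\nu_l:=3m-f_l+2\sqrt{m\ln n_l}+2m_l.
\]

\emph{Only component $j$ competes.}
Since $\ln(k+1)\le\sqrt{\ln N_l}$, always $\nu_l\le\mu_l-f_l+\sqrt m$.
If $l>j$, then either $f_l>m^{2/3}\ge J\Delta$, or the better bound on $|C_l|$ applies and
\[
2\sqrt{m\ln N_l}-2\sqrt{m\ln n_l}\ \ge\ \sqrt m\cdot\frac{J^5\ln m}{5\sqrt{2J^6\ln m}}
\ \ge\ J^2\sqrt m=J\Delta.
\]
So $\nu_l\le\mu_l-J\Delta+\sqrt m$ for $l>j$.
The $\mu_l$ are $\Delta$ apart up to rounding, hence
$\nu_l\le\mu_j-\Delta+O(\sqrt m)$ for all $l\ne j$.
Therefore
\[
\tau\le\mu_j+O(\sqrt m)+\zeta+\xi_j+\sum_{l\ne j}(\xi_l-\Delta)_+.
\]
The last sum has expectation at most $\sum_l\E\xi_l^2/\Delta=O(\sqrt m)$.
\end{proof}

Tossing coins down a realized tree shows that the dimension of any class is at most $2M(0)$.
By Lemma~\ref{lem:few-up}, that of $\cH_2$ is at most $8m$.
It is at least $m$, because the coordinates are shattered.

\begin{Lemma}\label{lem:few}
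For every learner for $\cH_2$, there is a sequence $S$ with $k(S)\le J^6$ on which its
loss is at least $M(k(S))+\Omega(\sqrt{m\log J})$.
\end{Lemma}
\begin{proof}
Use fair labels.
Query all $m$ coordinates, and let $c$ be the vector of their labels.
Then play fresh type-2 instances.
Component $j$ gets ticket queries with the ball of radius $k_j$ around $c$ and a uniformly
random $\phi$, until every key in the ball has missed $m$ times.
It then gets uniformly random plain queries.
Let $F_j$ be the round in which it misses the $m_j$-th of these.

Up to round $F_j$ we have $k(S)\le k_j$.
Indeed, take a key that was last to reach $m$ misses, and let $E$ and $E'$ consist of its
misses.
The resulting function errs only on the at most $k_j$ coordinates where the key differs
from $c$.

All the miss indicators involved are independent fair bits.
So the $F_j$ are independent, and $F_j-m$ is the maximum of $N_j$ independent copies of
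$G_m$, plus an independent copy of $G_{m_j}$.
Lemma~\ref{lem:max} gives $\E(\mu_j-F_j)_+=O(\sqrt m)$.

Say that $j<J$ \emph{wins} if $F_j\ge t_j:=\lceil\mu_j+\sqrt{m\ln J}\rceil$.
By Lemma~\ref{lem:max} and Markov's inequality, with probability at least $1/2$ the maximum
is at least $2m+2\sqrt{m\ln N_j}-O(\sqrt m)$.
Applying~\eqref{eq:cramer} to $G_{m_j}$, with $x=\frac12\sqrt{\ln J}+O(1)$, shows that
$j$ wins with probability at least $J^{-1/2}$.

Stop at the first $t_j$ for which $j$ wins, and set $\hj=j$.
If round $\min\{F_J,\lceil\mu_J\rceil\}$ comes earlier, stop there and set $\hj=J$.
This is a coin strategy, and $k(S_\tau)\le k_\hj\le J^6$.

Since $t_{J-1}\le\mu_J-\Delta/2$, Markov's inequality gives $\Pr(F_J<t_{J-1})=O(1/J)$.
So the strategy stops at a win with probability at least $1/2$, and
\[
\E[\tau-\mu_\hj]\ge\tfrac12\sqrt{m\ln J}-\E(\mu_J-F_J)_+.
\]
By Lemma~\ref{lem:few-up} and the monotonicity of $M$,
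\[
\E\big[\tau/2-M(k(S_\tau))\big]\ge\tfrac14\sqrt{m\ln J}-O(\sqrt m).\qedhere
\]
\end{proof}

Together, the two classes match Theorems~\ref{thm:upper} and~\ref{thm:horizon}.

\begin{Theorem}\label{thm:lower}
There are absolute constants $c,c_0>0$ such that for all integers $d,K\ge c_0$ the
following hold.
\begin{enumerate}
\item For some class of Littlestone dimension at most $d$, every learner has loss at least
\[
M(k(S))+c\sqrt{(K+d)\log\min\{K,d\}}
\]
on some sequence $S$ with $k(S)\le K$.
\item For some class of Littlestone dimension at most $d$, every learner has regret at
least $R(|S|)+c\sqrt{K\log\min\{K,d\}}$ on some sequence $S$ with $|S|\le K$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Lemma~\ref{lem:many}, with $J=\lfloor\min\{K,d\}^{1/17}\rfloor$, gives the second claim,
and also the first when $K\ge d$.
When $K<d$, use Lemma~\ref{lem:few} with $m=\lfloor d/8\rfloor$ and
$J=\lfloor\min\{K^{1/6},m^{1/120}\}\rfloor$.
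\end{proof}

The ratio in~\eqref{eq:ratio} is tight as well.
With $m=\lfloor d/8\rfloor$ and $J=\lfloor m^{1/120}\rfloor$, the class $\cH_2$ has
dimension $\Theta(d)$, and $M(k)-k=O(d)$ for all $k\le J^6$.
Yet for one of these $k$, every learner's regret exceeds $M(k)-k$ by
$\Omega(\sqrt{d\log d})$.

\section{Extensions and limitations}\label{sec:ext}

The lower bounds hold for some $k\le K$ rather than for each $k$.
This is unavoidable, since a learner tuned to one value of $k$ pays no price there.
We did not optimize the constants, and $c_0$ is very large.
We claim no lower bound when $d$ or $K$ is below it, while the upper bounds have no such
restriction.

The price determined here is that of the worst class of a given dimension.
Particular classes may be cheaper.
For $n$ experts, whose dimension is $\lfloor\log_2n\rfloor$, Theorem~\ref{thm:upper}
bounds the price by $O(\sqrt{(k+\log n)\log\log n})$ for large $n$, and our
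constructions do not show that this is tight.

The master runs the optimal tuned learners, which need not be efficient.
It uses them only as black boxes, and uses the class only to read the meter.

Finally, our learners are randomized.
Predicting the master's more likely label gives a deterministic learner that makes at most
twice its loss in mistakes.
As $k+d$ grows, this is within a factor $2+o(1)$ of the best deterministic learner that
knows $k$.
We do not know the best possible factor.

\begin{thebibliography}{FHMM23}

\bibitem[ABD+21]{ABD21}
N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev.
Adversarial laws of large numbers and optimal regret in online classification.
In \emph{STOC}, 2021.

\bibitem[AL99]{AL99}
P.~Auer and P.~M. Long.
Structural results about on-line learning models with and without queries.
\emph{Machine Learning}, 36, 1999.

\bibitem[Any26]{Any26}
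Prediction with expert advice: anytime regret with many experts matches the fixed-time
constant.
Preprint, 2026.
Cited from memory, and not used in any proof.

\bibitem[BPS09]{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning.
In \emph{COLT}, 2009.

\bibitem[CFHW96]{CFHW96}
N.~Cesa-Bianchi, Y.~Freund, D.~P. Helmbold, and M.~K. Warmuth.
On-line prediction and conversion strategies.
\emph{Machine Learning}, 25, 1996.

\bibitem[Cov65]{Cov65}
T.~M. Cover.
Behavior of sequential predictors of binary sequences.
In \emph{Fourth Prague Conference on Information Theory}, 1965.

\bibitem[Fel71]{Fel71}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications}, volume II.
Wiley, second edition, 1971.

\bibitem[FHMM23]{FHMM23}
Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran.
Optimal prediction using expert advice and randomized Littlestone dimension.
In \emph{COLT}, 2023.
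Full version: arXiv:2302.13849.

\bibitem[FRS15]{FRS15}
D.~J. Foster, A.~Rakhlin, and K.~Sridharan.
Adaptive online learning.
In \emph{NeurIPS}, 2015.

\bibitem[GSE14]{GSE14}
P.~Gaillard, G.~Stoltz, and T.~van Erven.
A second-order bound with excess losses.
In \emph{COLT}, 2014.

\bibitem[HLPR20]{HLPR20}
N.~J.~A. Harvey, C.~Liaw, E.~Perkins, and S.~Randhawa.
Optimal anytime regret for two experts.
In \emph{FOCS}, 2020.

\bibitem[HS09]{HS09}
E.~Hazan and C.~Seshadhri.
Efficient learning algorithms for changing environments.
In \emph{ICML}, 2009.

\bibitem[HW98]{HW98}
M.~Herbster and M.~K. Warmuth.
Tracking the best expert.
\emph{Machine Learning}, 32, 1998.

\bibitem[JOR22]{JOR22}
A.~Jain, A.~Orlitsky, and V.~Ravindrakumar.
Robust estimation algorithms don't need to know the corruption level.
arXiv preprint, 2022.

\bibitem[Lit88]{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
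\emph{Machine Learning}, 2, 1988.

\bibitem[LW94]{LW94}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm.
\emph{Information and Computation}, 108, 1994.

\end{thebibliography}
\end{document}
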